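\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem{conjecture}{Conjecture}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The symmetric Ehrhard inequality in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 52A40; Secondary: 52A10, 60E15}

\begin{abstract}
Livshyts conjectured the optimal form of Ehrhard's inequality for symmetric convex sets in $\R^n$, with round cylinders as the extremal sets. We prove this conjecture for $n=2$, for all values of the Gaussian measure $\gamma$, and we determine the equality cases. Namely, there is a number $a_*\approx 0.985$ with the following property. Let $F$ be the $C^2$ function which equals the radius of the disc of measure $a$ for $a\leq a_*$, and is an affine function of the width of the strip of measure $a$ for $a\geq a_*$. Then for all symmetric convex $K,L\subset\R^2$ and $\lambda\in(0,1)$,
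$$F\left(\gamma(\lambda K+(1-\lambda)L)\right)\geq \lambda F(\gamma(K))+(1-\lambda)F(\gamma(L)).$$

We minimize the Gaussian concavity power over the sets of a given measure, show that a bounded minimizer is smooth and is described by a nonlinear oscillator, and prove that non-circular solutions are unstable. As a consequence, a symmetric planar convex body is determined by its Gaussian surface area measure among such bodies of measure at least $1-e^{-1/2}$, and this constant is sharp. For $n\geq3$ we obtain the conjectured inequality only for unconditional bodies contained in a ball of radius about $2.89$.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, and let $\Phi$ be the standard normal distribution function. The inequality of Ehrhard \cite{Ehr} and Borell \cite{Bor} says that
\begin{equation}\label{main}
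F\left(\gamma(\lambda K+(1-\lambda)L)\right)\geq \lambda F(\gamma(K))+(1-\lambda)F(\gamma(L)),\qquad \lambda\in(0,1),
\end{equation}
holds with $F=\Phi^{-1}$. This choice of $F$ cannot be improved, because parallel half-spaces give equality. Livshyts \cite{Liv} asked for the best $F$ when $K$ and $L$ are convex and symmetric about the origin.

Her answer is modeled on the round $k$-cylinders $C_k(a)=R_k(a)B_2^k\times\R^{n-k}$, where the radius $R_k(a)$ is determined by $\gamma(C_k(a))=a$. Denote $\varphi_k=R_k''/R_k'$. Testing (\ref{main}) on pairs of cylinders shows that a $C^2$ function $F$ with $F'>0$ must satisfy $F''/F'\leq\varphi_k$ for every $k$. The conjecture is that there is no other obstruction.

\begin{conjecture}[Livshyts \cite{Liv}]\label{conj}
Let $F'>0$ and $F''/F'=\min_{k=1,...,n}\varphi_k$ on $(0,1)$. Then (\ref{main}) holds for all symmetric convex sets in $\R^n$, and all the non-trivial equality cases are pairs of round cylinders.
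\end{conjecture}

There is an equivalent local formulation. By a \emph{body} we mean a compact symmetric convex set with non-empty interior. The \emph{concavity coefficient} of a closed symmetric convex set $K$ with $0<\gamma(K)<1$ is
\begin{equation}\label{defG}
G(K)=\inf_L\left(-\frac{M''(0)}{M'(0)^2}\right),\qquad M(t)=\gamma((1-t)K+tL),
\end{equation}
where $L$ runs over the bodies with $M'(0)\neq0$. The \emph{concavity power} is $p_s(K,\gamma)=1+\gamma(K)G(K)$; it is the largest $p$ for which $(M^p)''(0)\leq0$ for all $L$. In these terms, the conjecture asserts that $p_s(K,\gamma)$ is minimized, for a given value of $\gamma(K)$, by a round cylinder (see \cite[Section 3]{Liv}).

Several inequalities are known to exploit symmetry in Gauss space. The S-inequality of Lata\l{}a and Oleszkiewicz \cite{LO} is sharp for strips, but concerns dilates of a single set. Eskenazis and Moschidis \cite{EM} proved (\ref{main}) with $F(a)=a^{1/n}$. The logarithmic Brunn--Minkowski inequality was proved in the plane by B\"or\"oczky, Lutwak, Yang and Zhang \cite{BLYZ}, and in all dimensions in the recent preprint \cite{OAI}; its Gaussian version, like the inequality of \cite{EM}, is strict for two different balls. Livshyts \cite{Liv}, building on the local methods of Colesanti \cite{Col} and Kolesnikov, Milman \cite{KM1}, \cite{KM2}, found a lower bound for $p_s(K,\gamma)$ which is attained by cylinders. This bound depends on $K$ through its torsional rigidity and moments, and not only through $\gamma(K)$. Conjecture \ref{conj} is an identity for $n=1$, and to our knowledge it has not been established in full in any other dimension.

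We prove it for $n=2$. Write $w=R_1$ for the half-width of a strip and $R=R_2$ for the radius of a disc. Then
\begin{equation}\label{phi}
\varphi_1=\sqrt{\pi/2}\;w\,e^{w^2/2},\qquad \varphi_2=(1-R^{-2})\,e^{R^2/2}.
\end{equation}
There is a unique $a_*\in(0,1)$ such that $\varphi_2<\varphi_1$ on $(0,a_*)$ and $\varphi_1<\varphi_2$ on $(a_*,1)$ (Lemma \ref{crossing}). Numerically, $a_*\approx0.985$ and $R(a_*)\approx2.89$; these values play no role in the proofs. Let $\varphi_*=\min(\varphi_1,\varphi_2)$. Up to an affine change, the function in Conjecture \ref{conj} is
\begin{equation}\label{defF}
F(a)=\begin{cases} R(a), & 0\leq a\leq a_*,\\[2pt]
R(a_*)+\dfrac{R'(a_*)}{w'(a_*)}\,\big(w(a)-w(a_*)\big), & a_*\leq a\leq 1,\end{cases}
\end{equation}
with $F(1)=+\infty$.

\begin{thmx}\label{thmA}
With $F$ given by (\ref{defF}), the inequality (\ref{main}) holds for all non-empty closed symmetric convex sets $K,L\subset\R^2$.

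Moreover, if $\gamma(K),\gamma(L)\in(0,1)$ and $K\neq L$, then equality holds if and only if $K$ and $L$ are discs of measure at most $a_*$, or parallel strips of measure at least $a_*$.
\end{thmx}

We deduce it from the local statement.

\begin{thmx}\label{thmB}
Let $K\subset\R^2$ be a closed symmetric convex set with $\gamma(K)=a\in(0,1)$. Then $G(K)\geq\varphi_*(a)$, that is,
$$p_s(K,\gamma)\geq\min_{k=1,2}p_s(C_k(a),\gamma).$$
Moreover, equality holds if and only if $K$ is a disc and $a\leq a_*$, or $K$ is a strip and $a\geq a_*$.
\end{thmx}

Let us state two corollaries. The Gaussian surface area measure $S_{\gamma,K}$ is the image, under the Gauss map, of the boundary measure of $K$ weighted by the Gaussian density. Huang, Xi and Zhao \cite{HXZ} deduced from Ehrhard's inequality that $S_{\gamma,K}$ determines $K$ among convex bodies of measure at least $1/2$; see Chen, Hu, Liu, Zhao \cite{CHLZ} for planar results without this restriction. For symmetric planar bodies we find the exact constant.

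\begin{cor}\label{corMink}
Let $K,L\subset\R^2$ be bodies of measure at least $1-e^{-1/2}$. Then $\gamma((1-t)K+tL)$ is concave in $t\in[0,1]$, and $S_{\gamma,K}=S_{\gamma,L}$ implies $K=L$. Both assertions fail if $1-e^{-1/2}$ is replaced by a smaller number.
\end{cor}

Theorem \ref{thmA} also gives a symmetrization which preserves convexity, and hence a case of Conjecture \ref{conj} in every dimension.

\begin{cor}\label{corUnc}
Let $n\geq2$, and let $K,L\subset R(a_*)B_2^n$ be unconditional convex bodies. Then (\ref{main}) holds with $F=R_n$.
\end{cor}

Our approach is to minimize the quotient in (\ref{defG}) over the set and its perturbation simultaneously. For a fixed smooth body, the equation of the optimal perturbation was derived by Armeniakos and Ulivelli \cite{AU}. We show that in the plane its solution is the support function of a body. This gives compactness, and allows us to rule out corners and flat sides of a minimizer. Varying the body yields a second equation, and the two together reduce to the oscillator
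$$\ddot\xi+\xi=\alpha+\cot\alpha,\qquad \xi=\alpha+\frac{z+\sin\alpha}{\cos\alpha},$$
where $z$ is a constant. Its equilibria correspond to discs. We exclude the other closed solutions by the second variation, whose sign in the critical case is that of the derivative of the period. Minimizing sequences which open up into a strip are handled by the estimate of \cite{Liv}.

The scheme of integrating the stationarity equation and then proving instability is also that of Milman's solution \cite{Mil} of the planar symmetric Gaussian isoperimetric problem; see Heilman \cite{Hei} and Barchiesi, Cagnetti, Julin \cite{BCJ} for that problem. Our functional and equation are different, and we do not use the isoperimetric theorem. The argument with rotations in subsection \ref{sub-high} is adapted from \cite{Hei} (see also \cite[Remark 3.4]{Mil}). The test functions in Section \ref{sec-period} come from the linear symmetries of the equation $\ddot\xi+\xi=\xi^{-3}$, which are familiar from Andrews \cite{And} and Chou, Wang \cite{CW}.

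In Section 2 we collect preliminaries. In Section 3 we study minimizers of the concavity coefficient and derive the oscillator. In Section 4 we analyze its period. In Section 5 we prove Theorems \ref{thmA} and \ref{thmB}, and in Section 6 the corollaries.

\section{Preliminaries}

Except in the proof of Corollary \ref{corUnc}, we work in $\R^2$. We write $\rho(x)=\frac1{2\pi}e^{-|x|^2/2}$ and $x\wedge y=x_1y_2-x_2y_1$, and refer to Schneider \cite{Sch} for standard facts on convex bodies. A closed symmetric convex set of measure $a\in(0,1)$ is either a body or a strip. It contains the disc of radius $w(a)$, since otherwise it would lie in a strip of smaller measure.

\subsection{The functions $\varphi_1$ and $\varphi_2$}

\begin{lemma}\label{crossing}
There is an $a_*\in(0,1)$ such that $\varphi_2<\varphi_1$ on $(0,a_*)$ and $\varphi_1<\varphi_2$ on $(a_*,1)$.
\end{lemma}
\begin{proof}
If $R\leq1$ then $\varphi_2\leq0<\varphi_1$. Let $R>1$, put $u=(R^2-1)/\sqrt{R^2+1}$, and consider the increasing function $T(v)=\int_0^\infty e^{-s-s^2/(2v^2)}ds$ of $v>0$. We have $(1-a)\varphi_1=T(w)$. Since $1+s>e^{s-s^2/2}$ for $s>0$, we also have
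$$(1-a)\varphi_2=1-R^{-2}=(R-R^{-1})\int_0^\infty\Big(1+\frac tR\Big)e^{-Rt-t^2/2}dt>T(u).$$
Hence $w>u$ wherever $\varphi_1=\varphi_2$. Differentiating (\ref{phi}) in $a$ gives
$$\varphi_1'=(1+w^{-2})\varphi_1^2,\qquad\varphi_2'=(1+u^{-2})\varphi_2^2.$$
Thus $\varphi_2-\varphi_1$ has a positive derivative at each of its zeros, and so has at most one zero. Finally, $T(w)\leq1-w^{-2}+3w^{-4}$, while $e^{-R^2/2}=1-a\leq e^{-w^2/2}/w$ gives $R^2\geq w^2+2\log w$. Therefore $\varphi_1<\varphi_2$ for large $w$.
\end{proof}

\subsection{Minkowski combinations as families of curves}\label{sub-curves}

A \emph{curve} is a Lipschitz map $\R/\mathbb Z\to\R^2$. A function on $\R/\mathbb Z$ is \emph{odd} if it changes sign under $s\mapsto s+\frac12$, and \emph{even} if it is unchanged. A bounded odd function has exactly one odd primitive.

Let $\M(x)$ be the integral over the curve $x$ of a smooth primitive of the form $\rho\,dx_1dx_2$. If $x$ traverses $\partial K$ counterclockwise, then $\M(x)=\gamma(K)$. For all curves $x$ and $Z$,
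\begin{equation}\label{dM}
\frac d{d\eps}\Big|_{\eps=0}\M(x+\eps Z)=\oint\rho(x)\,Z\wedge dx.
\end{equation}
We denote $M_j(x,V)=\frac{d^j}{dt^j}\M(x+tV)|_{t=0}$.

By a \emph{pair} on a body $K$ we mean two odd curves $(x,V)$ such that $x$ traverses $\partial K$ counterclockwise and
$$dV=A\,dx$$
for a bounded even function $A$. For small $|t|$, the curve $x+tV$ has the same tangent directions as $x$. Therefore it bounds a body $K_t$, whose support function is affine in $t$. By (\ref{dM}),
\begin{equation}\label{M12}
M_1=\oint\rho(x)\,V\wedge dx,\qquad M_2=\oint\big(A-\langle x,V\rangle\big)\rho(x)\,V\wedge dx,
\end{equation}
and taking $L=K_t$ in (\ref{defG}), we get
\begin{equation}\label{pairG}
M_2+G(K)M_1^2\leq0\quad\text{whenever }M_1\neq0.
\end{equation}
For a pair $(x,V)$ and any curves $Z,Y$, the formula (\ref{dM}) also gives
\begin{equation}\label{var}
\frac d{d\eps}\Big|_{\eps=0}\M\big(x+\eps Z+t(V+\eps Y)\big)=\oint e_t\,\rho(x)\,(Z+tY)\wedge dx,
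\end{equation}
where
$$e_t=(1+tA)\exp\big(-t\langle x,V\rangle-\tfrac12t^2|V|^2\big).$$

Now let $K$ and $L$ be two bodies, and let $y$ traverse $\partial(K+L)$ with constant speed. In the plane, the surface area measure is additive under Minkowski addition. Hence $y=x_K+x_L$, where $x_K$ and $x_L$ traverse $\partial K$ and $\partial L$ (possibly with pauses), $dx_K=\vartheta\,dy$, and $0\leq\vartheta\leq1$. The function in (\ref{defG}) is then $M(t)=\M((1-t)x_K+tx_L)$. It is smooth on $[0,1]$, and each of its derivatives is uniformly bounded when $K$ and $L$ stay in a fixed disc. Since $M$ depends continuously on $K$ and $L$ in the Hausdorff metric, so do its derivatives. In particular, \emph{$G$ is upper semicontinuous on bodies}. Note also that $G(K)\geq-1/\gamma(K)$, as $M$ is log-concave.

\subsection{Smooth bodies}

We call a body \emph{smooth} if its boundary is $C^\infty$ and has positive curvature. We then use the normal angle $\theta$ as a parameter, and write $\nu=(\cos\theta,\sin\theta)$ and $\tau=\nu'$. If $h(\theta)$ is the support function, then $x=h\nu+h'\tau$ and $dx=r\tau\,d\theta$, where $r=h+h''>0$. Let $dS=\rho(x)\,r\,d\theta$.

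A smooth $\pi$-periodic function $f$ defines a pair, with
$$V=f\nu+f'\tau,\qquad A=(f+f'')/r,$$
and the support function of $K_t$ is $h+tf$. Since $(\rho(x))'=-rh'\rho(x)$, integration by parts gives, for every $g$,
\begin{equation}\label{defE}
-\int g\,\big(A-\langle x,V\rangle\big)\,dS=\int\big(f'g'-fg+rhfg\big)\rho(x)\,d\theta=:E_K(f,g).
\end{equation}
Thus $M_1=\int f\,dS$ and $M_2=-E_K(f)$, where $E_K(f)=E_K(f,f)$. The next lemma is a case of \cite[Theorem 1.3]{AU}; we include a short proof.

\begin{lemma}\label{optimal}
For a smooth body $K$, the form $E_K$ has a unique minimizer $f$ among $\pi$-periodic functions with $\int f\,dS=1$. It is smooth, it depends continuously on $h$ in the $C^\infty$ topology, and
\begin{equation}\label{EL1}
A=\langle x,V\rangle-G(K).
\end{equation}
\end{lemma}
\begin{proof}
Choose $\psi\in C_c^\infty(\R^2)$ with $\psi=0$ and $\nabla\psi=\nu$ on $\partial K$. For small $\delta>0$ the measure $e^{\delta\psi}d\gamma$ is log-concave. Along $h+tg$, its first two derivatives at $t=0$ are $\int g\,dS$ and $-E_K(g)+\delta\int g^2dS$. Hence
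$$E_K(g)\geq\delta\int g^2dS\quad\text{whenever }\int g\,dS=0,$$
and $E_K$ is coercive in $W^{1,2}$ on this subspace. Existence, uniqueness and continuous dependence in $W^{1,2}$ follow from the Lax--Milgram lemma. The minimum is $G(K)$, because by subsection \ref{sub-curves} it suffices to take smooth $L$ in (\ref{defG}). The Euler--Lagrange equation $E_K(f,g)=G(K)\int g\,dS$ is (\ref{EL1}). This is a linear ODE for $f$, which gives the assertions on higher derivatives.
\end{proof}

By uniqueness, $f$ is constant when $K$ is a disc. Therefore $G(C_2(a))=\varphi_2(a)$. Also $G(C_1(a))=\varphi_1(a)$, since the sum of a strip and a body is a parallel strip.

\subsection{Bodies which are close to a strip}

We use the main theorem of \cite{Liv} in the following form. Let $K\subset\R^2$ be a smooth body of measure $a$, and let $\E$ and $Var$ refer to the normalized restriction of $\gamma$ to $K$. If $u$ is a polynomial with $\E u\neq0$, and $v\not\equiv0$ is a smooth function supported in $K$, then
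\begin{equation}\label{Liv}
1+aG(K)\geq\frac1{(\E u)^2}\left(\frac{2(\E uv)^2}{\E|\nabla v|^2}-Var(u)\right)+\frac1{2-\E|X|^2}.
\end{equation}

\begin{lemma}\label{strip}
If smooth bodies $K_j$ of measure $a$ converge, locally in the Hausdorff sense, to a strip, then $\liminf G(K_j)\geq\varphi_1(a)$.
\end{lemma}
\begin{proof}
Let the strip be $\{|x_1|\leq w\}$, and take $u=1-x_1^2$. Any $v$ compactly supported in the open strip is supported in $K_j$ for large $j$. Hence $\liminf(1+aG(K_j))$ is at least the right-hand side of (\ref{Liv}), computed for the strip. By approximation we may take $v=w^2-x_1^2$ there. Put $q=\E u$. Integration by parts gives
$$q=2-\E|X|^2=\frac{w^2}{a\varphi_1(a)},\qquad\E uv=2(1-q),\qquad\E|\nabla v|^2=4(1-q),$$
and so $\E u^2=\E uv+(1-w^2)q=2(1-q)+(1-w^2)q$. The right-hand side of (\ref{Liv}) equals $1+w^2/q=1+a\varphi_1(a)$.
\end{proof}

\section{Minimizers of the concavity coefficient}

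Fix $a\in(0,1)$, and let $G_a$ be the infimum of $G(K)$ over all bodies of measure $a$. It is finite.

\subsection{The optimal perturbation is convex}

\begin{proposition}\label{convex}
In Lemma \ref{optimal} we have $A>0$. Thus $f$ is the support function of a body, whose boundary is traversed by $V$.
\end{proposition}
\begin{proof}
The claim holds for a disc. Join a disc to $K$ by Minkowski combinations. If the claim fails for $K$, then $\min A=0$ for some smooth body on this path. For this body $A\not\equiv0$, as $f\not\equiv0$ is $\pi$-periodic. Consequently,
$$f(\theta)=\frac12\int_0^\pi\sin t\;(rA)(\theta+t)\,dt>0.$$
Differentiating (\ref{EL1}) with respect to the arc length $s$, we get
$$A_s=\langle V+Ax,\tau\rangle,\qquad A_{ss}=2A+\langle x,\tau\rangle A_s-\frac{f+Ah}r.$$
At a point where $A=A_s=0$ this gives $A_{ss}<0$, which is impossible at a minimum.
\end{proof}

We say that a pair $(x,V)$ on a body $K$ of measure $a$ is \emph{extremal} if $m:=M_1(x,V)>0$ and
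\begin{equation}\label{extremal}
A=\langle x,V\rangle-z\geq0,\qquad\text{where }z=mG_a.
\end{equation}
This property is preserved when $V$ is multiplied by a positive constant. By (\ref{M12}) and (\ref{pairG}), the functional
$$J=M_2+G_aM_1^2$$
vanishes at an extremal pair, and is non-positive at every pair with $M_0=a$ and $M_1\neq0$. In particular, $G(K)=G_a$ if $K$ carries an extremal pair.

\begin{lemma}\label{existence}
Suppose that smooth bodies $K_j$ of measure $a$ converge to a body $K$, and $G(K_j)\to G_a$. Then $K$ carries an extremal pair, in which $x$ has constant speed.
\end{lemma}
\begin{proof}
Let $(x_j,V_j)$ be the pair from Lemma \ref{optimal}, parametrized so that $x_j$ has constant speed. By Proposition \ref{convex}, for every value $v$ of $V_j$ we have $f_j\geq|\langle v,\nu\rangle|$. Thus
$$1=\int f_j\,dS\geq4w(a)\,|v|\,\min_{K_j}\rho.$$
So the $V_j$ are uniformly bounded. By (\ref{EL1}) so are the $A_j$, and hence the $V_j$ are uniformly Lipschitz. Along a subsequence, $x_j$, $V_j$ and $A_j$ converge uniformly, and $dx_j$, $dV_j$ converge weakly. The perimeters converge, so the limit $x$ traverses $\partial K$ with constant speed. The relations $dV_j=A_jdx_j$, $A_j\geq0$, $M_1=1$ and (\ref{EL1}) pass to the limit.
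\end{proof}

\subsection{The first variation}

At this point $K$ may have corners and flat sides, so only some of its perturbations are convex.

\begin{proposition}\label{Omega}
For the extremal pair of Lemma \ref{existence}, the function $\Omega=A^2+|V|^2$ is constant.
\end{proposition}
\begin{proof}
By (\ref{extremal}), the function $\Omega$ is continuous, and
\begin{equation}\label{et}
e_t=1-zt+\tfrac12(z^2-\Omega)t^2+O(t^3).
\end{equation}
By (\ref{var}), the derivatives of $M_1$ and $M_2$ in a direction $(Z,Y)$ are
$$\delta M_1=\oint\rho\,(Y-zZ)\wedge dx,\qquad\delta M_2=\oint\rho\,\big((z^2-\Omega)Z-2zY\big)\wedge dx.$$
Hence
$$\delta J=\delta M_2+2z\,\delta M_1=-\oint(z^2+\Omega)\rho\,Z\wedge dx,\qquad\delta M_0=\oint\rho\,Z\wedge dx.$$

Call an odd curve $Z$ admissible if $x+\eps Z$ traverses the boundary of a body for all small $\eps\geq0$. Let $Y$ be the odd primitive of $A\,dZ$. Then $(c(x+\eps Z),V+\eps Y)$ is a pair for every $c>0$, and we choose $c=c(\eps)$, by the implicit function theorem, so that $M_0=a$. Since $J\leq0$ along this family,
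\begin{equation}\label{first}
\oint(\Omega-\Lambda)\rho\,Z\wedge dx\geq0,
\end{equation}
where $\Lambda$ is the mean of $\Omega$ with respect to the positive measure $\rho\,x\wedge dx$.

\textbf{Step 1.} Let $P$ be the odd primitive of $(\Omega-\Lambda)\rho\,dx$. We claim that $x$ moves along a straight line on every interval where $P\neq0$. Indeed, if $B$ is a bounded even function and $Z$ is the odd primitive of $B\,dx$, then both $Z$ and $-Z$ are admissible. By (\ref{first}),
$$0=\oint Z\wedge dP=\oint P\wedge dZ=\oint B\,P\wedge dx.$$
Hence $P\wedge dx=0$ almost everywhere, and then also $P\wedge dP=0$. So on an interval where $P\neq0$ the direction of $P$ is constant, and $dx$ is parallel to it.

\textbf{Step 2.} We claim that $\Omega$ attains its maximum at an extreme point of $K$. Consider a side of $K$ with direction $\tau$, parametrized by $\sigma=\langle x,\tau\rangle$, and let $v=\langle V,\tau\rangle$. Then $v_\sigma=A$ and $A_\sigma=v+\sigma A$. Therefore
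$$\Omega_\sigma=2A(2v+\sigma A),\qquad\big(e^{-\sigma^2/4}(2v+\sigma A)\big)_\sigma=e^{-\sigma^2/4}\big(3+\tfrac12\sigma^2\big)A.$$
As $A\geq0$, the sign of $\Omega_\sigma$ can only change from minus to plus. The maximum of $\Omega$ over the side is thus attained at an endpoint.

\textbf{Step 3.} Suppose that $\Omega$ is not constant. By Step 2, $\Omega>\Lambda$ near some extreme point $x(s_0)$. For a suitable vector $e$, the function $\langle x,e\rangle$ is strictly increasing near $s_0$, and then so is $\langle P,e\rangle$. Hence $P\neq0$ in a punctured neighborhood of $s_0$. By Step 1, $x(s_0)$ is a corner between two segments, whose directions $\tau_-$ (incoming) and $\tau_+$ (outgoing) satisfy $\tau_-\wedge\tau_+>0$.

For small $\delta>0$, let $Z(s)=(\delta-|s-s_0|)_+\,\tau_+$, extended to an odd curve. Passing to $x+\eps Z$ cuts off two opposite triangles from $K$, so $Z$ is admissible. But $Z\wedge dx$ is negative on $(s_0-\delta,s_0)$ and zero on $(s_0,s_0+\delta)$. This contradicts (\ref{first}).
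\end{proof}

From now on we scale $V$ so that $\Omega=1$. The extremal pair then solves the system
\begin{equation}\label{system}
dV=A\,dx,\qquad\langle x,V\rangle=A+z,\qquad A^2+|V|^2=1.
\end{equation}

\begin{lemma}\label{smooth}
The body $K$ and the curve $V$ are smooth, $0<A<1$, and $A+z>0$. Moreover, with $f=\langle V,\nu\rangle$ and a constant $C>0$,
\begin{equation}\label{integral}
A=Ce^{|x|^2/4},\qquad f'=-\tfrac12Ah'.
\end{equation}
\end{lemma}
\begin{proof}
The set $\{A>0\}$ is non-empty, since $V$ is odd and non-zero. On this set, the last two equations in (\ref{system}) give $dA=\langle V+Ax,dx\rangle$ and $dA=-\langle V,dx\rangle$. Hence
$$2\,dA=A\langle x,dx\rangle,\qquad\langle N,dx\rangle=0,\quad\text{where }N=2V+Ax.$$
So $Ae^{-|x|^2/4}$ is constant on each component of $\{A>0\}$, and by continuity $A>0$ everywhere.

It follows that $V$ bounds a body, with the same normals as $x$. Thus $f>0$ and $A<1$. Furthermore, $\langle N,\nu\rangle\geq Ah$ is bounded away from zero, so $\nu=N/|N|$ almost everywhere. This expresses the derivatives of $x$ and $V$ in arc length as smooth functions of $(x,V)$, and both curves are smooth. The curvature $\kappa$ of $\partial K$ satisfies
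$$\kappa|N|=\langle N_s,\tau\rangle=A\big(3+\tfrac12\langle x,\tau\rangle^2\big)>0.$$
The second formula in (\ref{integral}) is $\langle N,\tau\rangle=0$. Lastly, $A$ is smallest at a point of $\partial K$ closest to the origin, and there $A+z=hf>0$.
\end{proof}

\subsection{Reduction to an oscillator}\label{sub-osc}

Write
$$A=\sin\alpha,\qquad V=\cos\alpha\;\mathbf e,\qquad\mathbf e=(\cos\beta,\sin\beta),$$
with $\alpha\in(0,\pi/2)$. Since $V\wedge dV>0$, we may use $\beta$ as the parameter; dots will denote derivatives in $\beta$. Let $x=p\,\mathbf e+q\,\dot{\mathbf e}$. The system (\ref{system}) is equivalent to
$$p=\frac{z+\sin\alpha}{\cos\alpha},\qquad\dot p-q=-\dot\alpha,\qquad\dot q+p=\cot\alpha.$$
Define
\begin{equation}\label{xi}
\xi=\alpha+\frac{z+\sin\alpha}{\cos\alpha},\qquad D=2+zA-A^2.
\end{equation}
On the interval where $0<\alpha<\pi/2$ and $z+\sin\alpha>0$, we have $d\xi/d\alpha=D/\cos^2\alpha>2$. So $\alpha$ is a function of $\xi$ there. We obtain $q=\dot\xi$ and
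\begin{equation}\label{osc}
\ddot\xi+\xi=\Psi(\xi),\qquad\Psi(\xi):=\alpha+\cot\alpha.
\end{equation}
Conversely, by the same formulas, every solution of (\ref{osc}) gives an arc which solves (\ref{system}). We denote
\begin{equation}\label{omega}
\omega=-\frac{d\Psi}{d\xi}=\frac{(1-A^2)^2}{A^2D}>0.
\end{equation}

If $\xi$ is constant, then $K$ is a disc. Suppose it is not. The equation (\ref{osc}) describes motion in a strictly convex potential. Hence $\xi$ oscillates between two values $\xi_-<\xi_+$, its critical points are non-degenerate, and it is even about each of them. After a rotation, $\xi(0)=\xi_-$. Since $\xi$ is $\pi$-periodic, its first positive critical point is
\begin{equation}\label{Theta}
\Theta=\frac\pi{2j}\quad\text{for an integer }j\geq1.
\end{equation}
For any solution of (\ref{osc}), the vectors $x$, $V$ and $\nu$ are positive multiples of $\mathbf e$ at the critical points of $\xi$. At such points, therefore,
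\begin{equation}\label{vertex}
\theta=\beta,\qquad h'=f'=0,\qquad h=\frac{z+\sin\alpha}{\cos\alpha},\qquad f=\cos\alpha.
\end{equation}
The functions $h$ and $f$ are even about $0$ and $\Theta$. From $(|x|^2/2)'=rh'$ and (\ref{integral}) we also get
\begin{equation}\label{hsign}
h'>0\ \text{ on }(0,\Theta),\qquad h''(0)>0>h''(\Theta).
\end{equation}

\section{On the period of the oscillator}\label{sec-period}

In this section we treat the case $j=1$. Thus $\xi$ solves (\ref{osc}), $\dot\xi(0)=\dot\xi(\pi/2)=0$, and $\dot\xi>0$ in between. Let $\xi_\eps$ be the solution with the same $z$ and with $\xi_\eps(0)=\xi_--\eps$, $\dot\xi_\eps(0)=0$. Its first positive critical point $\Theta(\eps)$ is a smooth function of $\eps$ near $0$, and $\Theta(0)=\pi/2$.

\begin{proposition}[the key estimate]\label{period}
In this setting, $z>0$ and $\Theta'(0)<0$.
\end{proposition}

Below, integrals are taken over $\beta\in[0,\pi/2]$, and primes on functions of $\xi$ denote derivatives in $\xi$.

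\subsection{Two integral identities}

Let $\mathcal T\psi=\ddot\psi+(1+\omega(\xi))\psi$. This operator annihilates $\dot\xi$ and $y=\partial_\eps\xi_\eps|_{\eps=0}$. We have
\begin{equation}\label{ydata}
y(0)=-1,\qquad\dot y(0)=0,\qquad\dot y(\pi/2)=|\ddot\xi(\pi/2)|\,\Theta'(0).
\end{equation}
The Wronskian $\dot y\dot\xi-y\ddot\xi$ equals $\ddot\xi(0)>0$. It follows that
\begin{equation}\label{yend}
y(\pi/2)>0,
\end{equation}
and that $y/\dot\xi$ increases strictly from $-\infty$ to $+\infty$ on $(0,\pi/2)$.

For $c\in\R$ define
$$H_c(\xi)=3\big(\Psi(\xi)-c\big)-\omega(\xi)(\xi-c).$$

\begin{lemma}\label{identities}
For every $c\in\R$,
\begin{align}
\int H_c(\xi)\,\dot\xi\sin2\beta\,d\beta&=0,\label{id1}\\
\int H_c(\xi)\,y\cos2\beta\,d\beta&=-\dot y(\pi/2)\,(\xi_+-c).\label{id2}
\end{align}
\end{lemma}
\begin{proof}
Let $\ddot b+4b=0$ and $\psi=b\dot\xi-\frac12\dot b(\xi-c)$. Using (\ref{osc}), we compute
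$$\dot\psi=\tfrac12\dot b\,\dot\xi+b\big(\ddot\xi+2(\xi-c)\big),\qquad\mathcal T\psi=\tfrac12\dot b\,H_c(\xi).$$
For $b=\cos2\beta$, both $\psi$ and $\dot\xi$ vanish at the endpoints, so $\int\dot\xi\,\mathcal T\psi=0$. This is (\ref{id1}). For $b=\sin2\beta$, the derivative $\dot\psi$ vanishes at the endpoints and $\psi(\pi/2)=\xi_+-c$. Now $\int y\,\mathcal T\psi=[y\dot\psi-\dot y\psi]_0^{\pi/2}$ is (\ref{id2}).
\end{proof}

We can already see that $z>0$. Indeed, if $z\leq0$, then $\xi\leq\alpha+\tan\alpha\leq2\tan\alpha$. Also $\omega\leq\frac12\cot^2\alpha$, because $d\xi/d\alpha>2$. Hence $\omega\xi\leq\cot\alpha<3\Psi$, that is, $H_0>0$. This contradicts (\ref{id1}).

\subsection{The shape of the functions $H_c$}

Since $z>0$, the formula (\ref{xi}) maps $\alpha\in(0,\pi/2)$ onto $\xi\in(z,\infty)$. We call a function on $(z,\infty)$ \emph{unimodal} if it first strictly increases and then strictly decreases, where either part may be absent.

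\begin{lemma}\label{shape}
We have $\omega'<0$, and $H_c$ is unimodal for every $c\geq\pi/2$. If $H_c'(\xi)=0$ then $c<\xi$. Moreover, $H_{\pi/2}(\xi)\to0$ as $\xi\to\infty$.
\end{lemma}
\begin{proof}
Let $\chi=\omega^{-1/4}=A^{1/2}D^{1/4}(1-A^2)^{-1/2}$ and $W=4+3zA+zA^3$. Since $dA/d\xi=(1-A^2)^{3/2}/D$, we find
$$\frac{d\log\chi}{dA}=\frac W{4AD(1-A^2)},\qquad\chi'=\frac W{4A^{1/2}D^{7/4}}>0.$$
In particular, $\omega'<0$. One more differentiation gives
\begin{align*}
4ADW\,\frac{d\log\chi'}{dA}&=12zA(1+A^2)D-W(4+9zA-16A^2)\\
&=-16-24zA+(64-15z^2)A^2+56zA^3+3z^2A^4+4zA^5.
\end{align*}
Whatever the sign of $64-15z^2$, the coefficients change sign exactly once. By Descartes' rule, this polynomial has exactly one positive root. So $\chi''$ is negative at first, and changes sign at most once.

Now write
$$H_c'=-4\omega-\omega'(\xi-c)=|\omega'|\,(\zeta-c),\qquad\zeta:=\xi-\frac\chi{\chi'}.$$
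As $\zeta<\xi$, a critical point of $H_c$ satisfies $c<\xi$. Since $\zeta'=\chi\chi''/\chi'^2$, the function $\zeta$ strictly decreases and then, possibly, strictly increases. Explicitly,
$$\zeta=\alpha+\frac1{\sqrt{1-A^2}}\left(z+A-\frac{4AD^2}W\right).$$
The rational function in parentheses vanishes at $A=1$, so $\zeta\to\pi/2$ as $\xi\to\infty$. Thus $\zeta<\pi/2$ on its increasing part. Therefore, for $c\geq\pi/2$, the function $\zeta-c$ has at most one zero, where it passes from plus to minus. This proves unimodality.

Finally, as $\alpha\to\pi/2$ we have $\Psi\to\pi/2$, $\omega=O(\cos^4\alpha)$ and $\xi=O(1/\cos\alpha)$. Hence $H_{\pi/2}\to0$.
\end{proof}

Let $H=H_{\pi/2}$. By (\ref{id1}), it takes both signs on $(\xi_-,\xi_+)$. Being unimodal with limit zero, it has a decreasing part, on which it is positive. Consequently,
\begin{equation}\label{Hsign}
H(\xi_-)<0<H(\xi_+),\quad\text{and every value which $H$ takes twice is positive.}
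\end{equation}

\subsection{Proof of Proposition \ref{period}}

We have shown that $z>0$. Suppose that $\Theta'(0)\geq0$, so that $\dot y(\pi/2)\geq0$ by (\ref{ydata}). For $\eta>0$ consider the weight
$$\mu_\eta=-y\cos2\beta-\eta\,\dot\xi\sin2\beta=-\dot\xi\cos2\beta\left(\frac y{\dot\xi}+\eta\tan2\beta\right).$$
By Lemma \ref{identities},
\begin{equation}\label{contra}
\int\mu_\eta\,H_c(\xi)\,d\beta\geq0\quad\text{whenever }c\leq\xi_+.
\end{equation}
We shall choose $\eta$ and $c$ which violate this.

The function $y/\dot\xi+\eta\tan2\beta$ increases from $-\infty$ to $+\infty$ on each of the intervals $(0,\pi/4)$ and $(\pi/4,\pi/2)$. Let $\beta_1<\beta_2$ be its two zeros. Then $\mu_\eta$ is negative on $(\beta_1,\beta_2)$ and positive outside $[\beta_1,\beta_2]$. The points $\xi_i=\xi(\beta_i)$ depend continuously on $\eta$, and $(\xi_1,\xi_2)\to(\xi_-,\xi_+)$ as $\eta\to\infty$.

Next, $y$ has exactly one zero. Since $\mathcal Ty=0$, it is convex before this zero and concave after it. As $\dot y(0)=0$ and $\dot y(\pi/2)\geq0$, we get $\dot y\geq0$ throughout. Hence
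$$-\int y\cos2\beta\,d\beta=\frac12\int\dot y\sin2\beta\,d\beta>0.$$
So there is an $\eta_0>0$ with $\int\mu_{\eta_0}=0$, and $\int\mu_\eta<0$ for $\eta>\eta_0$.

We claim that for some $\eta\geq\eta_0$ and $c\geq\pi/2$,
\begin{equation}\label{choice}
H_c(\xi_1)=H_c(\xi_2)=:\ell\qquad\text{and}\qquad\ell\int\mu_\eta\,d\beta\leq0.
\end{equation}

\textbf{Case 1.} Suppose that $H(\xi_1)\leq H(\xi_2)$ for $\eta=\eta_0$. Since $H_c=H+(c-\pi/2)(\omega-3)$ and $\omega$ is strictly decreasing, we may take $\eta=\eta_0$ and
$$c=\frac\pi2+\frac{H(\xi_2)-H(\xi_1)}{\omega(\xi_1)-\omega(\xi_2)}.$$

\textbf{Case 2.} Suppose that $H(\xi_1)>H(\xi_2)$ for $\eta=\eta_0$. By (\ref{Hsign}) the opposite inequality holds for large $\eta$, so equality holds for some $\eta>\eta_0$. Take this $\eta$ and $c=\pi/2$. Then $\ell>0$, again by (\ref{Hsign}), and (\ref{choice}) follows.

With this choice, $H_c$ has a critical point in $(\xi_1,\xi_2)$, so $c<\xi_+$ by Lemma \ref{shape}. By unimodality, $H_c-\ell$ is positive on $(\xi_1,\xi_2)$ and negative outside $[\xi_1,\xi_2]$. Its sign is thus opposite to that of $\mu_\eta$, and
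$$\int\mu_\eta H_c(\xi)\,d\beta=\int\mu_\eta\big(H_c(\xi)-\ell\big)\,d\beta+\ell\int\mu_\eta\,d\beta<0.$$
This contradicts (\ref{contra}). $\square$

\section{The second variation: Proof of Theorems \ref{thmA} and \ref{thmB}}

We keep the extremal pair from Section 3, normalized as in (\ref{system}), and regard $M_0$, $M_1$, $M_2$ as functionals of $(h,f)$. Primes on $h,f,g,k$ denote derivatives in $\theta$. Our aim is

\begin{proposition}\label{disc}
The body $K$ in Lemma \ref{existence} is a disc.
\end{proposition}

\subsection{The stability inequality}

For $\pi$-periodic Lipschitz functions $g$ and $k$, let
$$\Q(g,k)=\int_0^{2\pi}\Big[(k'-Ag')^2-(k-Ag)^2+r\,(hk^2+2fgk)\Big]\rho(x)\,d\theta.$$

\begin{lemma}\label{stability}
If $\int g\,dS=0$, then $\Q(g,k)\geq G_a\left(\int k\,dS\right)^2$.
\end{lemma}
\begin{proof}
By density in $W^{1,2}$, we may assume that $g$ and $k$ are smooth. Consider
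$$\mathcal L=M_2+2zM_1+(z^2+1)M_0.$$
It is obtained by applying $\mathcal D=(\partial_t^2+2z\partial_t+z^2+1)|_{t=0}$ to $\gamma(K_t)$. By (\ref{et}) with $\Omega=1$, every smooth function $B(t)$ satisfies
\begin{equation}\label{D}
\mathcal D(e_tB)=B''(0).
\end{equation}
Along $(h+\eps g,f+\eps k)$, the first derivative of $\mathcal L$ is $\int\mathcal D(e_t(g+tk))\,dS=0$, by (\ref{var}). The second derivative is $-\mathcal D\big(E_{K_t}(g+tk)\big)$. Since $\rho(x+tV)=e_t\rho(x)/(1+tA)$, and the radius of curvature of $K_t$ is $r(1+tA)$, we have
$$E_{K_t}(g+tk)=\int e_t\left[\frac{(g'+tk')^2-(g+tk)^2}{1+tA}+r(h+tf)(g+tk)^2\right]\rho(x)\,d\theta.$$
By (\ref{D}), the second derivative of $\mathcal L$ equals $-2\Q(g,k)$.

As $\int g\,dS=0$, we can restore the condition $M_0=a$ by multiplying $h+\eps g$ by a factor $1+O(\eps^2)$. This changes $\mathcal L$ by $O(\eps^3)$, because $\mathcal L$ is stationary. Along the resulting family $M_1=m+\eps\int k\,dS+O(\eps^2)$, and $J$ differs from $\mathcal L+G_a(M_1-m)^2$ by a constant. Thus
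$$0\geq J=\eps^2\left(-\Q(g,k)+G_a\Big(\int k\,dS\Big)^2\right)+O(\eps^3).\qedhere$$
\end{proof}

Assume from now on that $K$ is not a disc, and use the notation of subsection \ref{sub-osc}. Let $\Q_0$ be the symmetric bilinear form obtained from $\Q$ by integrating over $[0,\Theta]$ only. By a \emph{Jacobi field} we mean the derivative $(g,k)$, at $\eps=0$, of a smooth family $(h_\eps,f_\eps)$ of solutions of (\ref{system}) near $[0,\Theta]$, with the same $z$ and with $(h_0,f_0)=(h,f)$.

\begin{lemma}\label{jacobi}
If $(g,k)$ is a Jacobi field, then for all Lipschitz $\tilde g,\tilde k$,
$$\Q_0\big((g,k),(\tilde g,\tilde k)\big)=\Big[\rho(x)\,(k'-Ag')(\tilde k-A\tilde g)\Big]_0^\Theta.$$
\end{lemma}
\begin{proof}
Let first $\tilde g,\tilde k$ be smooth and supported in $(0,\Theta)$ modulo $\pi$. The first variation of $\mathcal L$ in this direction is $\int\mathcal D(e_t(\tilde g+t\tilde k))\,dS$, which involves $(h,f)$ only on the support. By (\ref{D}), it vanishes at each $(h_\eps,f_\eps)$. Differentiating in $\eps$, and recalling that the second variation of $\mathcal L$ is $-2\Q$, we see that $\Q_0((g,k),(\tilde g,\tilde k))=0$. So $(g,k)$ solves the Euler--Lagrange equations of $\Q_0$. For general $\tilde g,\tilde k$, integration by parts then leaves only the stated boundary term.
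\end{proof}

Rotations give the Jacobi field $(h',f')$, which vanishes at $0$ and $\Theta$. Let $u_0=f''-Ah''$. By (\ref{integral}), $u_0=-\frac32Ah''$ at the zeros of $h'$, so by (\ref{hsign}),
\begin{equation}\label{u0}
u_0(0)<0<u_0(\Theta).
\end{equation}
Let $\Xi_0$ be the $\pi$-periodic pair of functions which equals $(h',f')$ on $[0,\Theta]$ and vanishes on $[\Theta,\pi]$. It is Lipschitz, and $\Q(\Xi_0)=0$ by Lemma \ref{jacobi}.

\subsection{Proof of Proposition \ref{disc}: the case $j\geq2$}\label{sub-high}

Here $3\Theta<\pi$, and $h,f$ have period $2\Theta$. Let $\Xi(\theta)=\Xi_0(\theta)-\Xi_0(\theta-2\Theta)$. The two terms have disjoint supports, so $\Q(\Xi)=0$. Also, $\Xi$ lies in the subspace $\{\int g\,dS=\int k\,dS=0\}$, on which $\Q\geq0$ by Lemma \ref{stability}. Therefore $\Xi$ is $\Q$-orthogonal to this subspace.

Take a smooth $\pi$-periodic $\tilde k$ with $\int\tilde k\,dS=0$, which equals $1$ at $0$ and vanishes at $\Theta$, $2\Theta$, $3\Theta$. By Lemma \ref{jacobi}, the $\Q$-product of $\Xi$ and $(0,\tilde k)$ is $-2\rho(x(0))u_0(0)$. It is non-zero by (\ref{u0}), a contradiction.

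\subsection{Proof of Proposition \ref{disc}: the case $j=1$}

Now $\Theta=\pi/2$. By Proposition \ref{period}, $G_a=z/m>0$ and $\Theta'(0)<0$. For small $\eps$, the solutions $\xi_\eps$ of Section \ref{sec-period} give arcs of positive curvature which solve (\ref{system}). Let $(h_\eps,f_\eps)$ be their support functions, and let $(g,k)$ be the corresponding Jacobi field.

By (\ref{vertex}), $h_\eps'$ and $f_\eps'$ vanish at $0$ and at $\Theta(\eps)$. Differentiating in $\eps$ and using (\ref{u0}), we get
$$(k'-Ag')(0)=0,\qquad(k'-Ag')(\pi/2)=-\Theta'(0)\,u_0(\pi/2)>0.$$
By (\ref{yend}), the value of $\alpha$ at $\Theta(\eps)$ has a positive derivative in $\eps$. The last two formulas in (\ref{vertex}) then show that $g(\pi/2)>0>k(\pi/2)$. Hence $(k-Ag)(\pi/2)<0$, and Lemma \ref{jacobi} gives
$$\Q_0\big((g,k),(g,k)\big)<0.$$

Extend $(g,k)$ from $[0,\pi/2]$, by reflections about $0$ and $\pi/2$, to a $\pi$-periodic Lipschitz pair of functions $\Xi$. Then $\Q(\Xi)<0$. By Lemma \ref{jacobi}, $\Xi$ is $\Q$-orthogonal to $\Xi_0$. Thus $\Q(\Xi+c\,\Xi_0)<0$ for every $c\in\R$. By (\ref{hsign}), we can choose $c$ so that the first component of $\Xi+c\,\Xi_0$ has zero integral with respect to $dS$. Since $G_a>0$, this contradicts Lemma \ref{stability}. $\square$

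\begin{remark}
For a disc of radius $R$, the minimum of $\Q(\cos2\theta,c\cos2\theta)$ over $c\in\R$ is a positive multiple of $9-R^2$. So discs are unstable for $R>3$, soon after the strip overtakes them at $R(a_*)\approx2.89$.
\end{remark}

\subsection{Proof of Theorem \ref{thmB}}

Every body is a limit of smooth bodies of the same measure. As $G$ is upper semicontinuous, there are smooth bodies $K_j$ of measure $a$ with $G(K_j)\to G_a$. By the Blaschke selection theorem, a subsequence converges locally to a closed symmetric convex set of measure $a$. If the limit is a strip, then $G_a\geq\varphi_1(a)$ by Lemma \ref{strip}. Otherwise it is a body which carries an extremal pair. It is a disc by Proposition \ref{disc}, and $G_a=\varphi_2(a)$. In both cases $G_a\geq\varphi_*(a)$, which proves the inequality for bodies.

Suppose that a body $K$ satisfies $G(K)=\varphi_*(a)$. Then $G(K)=G_a$, and the sequence $K_j$ may be chosen to converge to $K$. So $K$ is a disc. It remains to recall that $G(C_k(a))=\varphi_k(a)$ for $k=1,2$, and to apply Lemma \ref{crossing}. $\square$

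\subsection{Proof of Theorem \ref{thmA}}

Let first $K$ and $L$ be bodies, $K_t=(1-t)K+tL$, and $M(t)=\gamma(K_t)$. We have
\begin{equation}\label{local}
M''+\varphi_*(M)\,M'^2\leq0\quad\text{on }[0,1].
\end{equation}
Indeed, this follows from Theorem \ref{thmB}, applied to $K_t$, where $M'(t)\neq0$, and from log-concavity where $M'(t)=0$. Since $F''/F'=\varphi_*$, the function $F\circ M$ is concave, which is (\ref{main}). The inequality extends to compact sets by adding small discs, and then to closed sets by intersecting with large discs.

Suppose now that equality holds for some $\lambda\in(0,1)$, and $\gamma(K),\gamma(L)\in(0,1)$.

\textbf{Case 1.} Let $K$ and $L$ be bodies of different measures. Then $F\circ M$ is affine and non-constant. So $M'\neq0$ and (\ref{local}) is an equality on $[0,1]$. Hence both $K$ and $L$ give equality in Theorem \ref{thmB}, and they are discs of measure at most $a_*$.

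\textbf{Case 2.} Let $K$ and $L$ be bodies of the same measure. Then $M$ is constant. For $\psi\in C_c^\infty(\R^2)$ and small $\delta$ of either sign, the measure $e^{\delta\psi}d\gamma$ is log-concave, so $\log\int_{K_t}e^{\delta\psi}d\gamma$ is concave in $t$. For $\delta=0$ it is constant. Differentiating in $\delta$, we see that $\int_{K_t}\psi\,d\gamma$ is affine in $t$. Therefore $2\cdot1_{K_{1/2}}=1_K+1_L$ almost everywhere, and $K=L$.

\textbf{Case 3.} Let one of the sets, say $K$, be a strip. Then $L$ is not a transversal strip, since the left-hand side of (\ref{main}) is finite. Let $L'$ be the smallest strip parallel to $K$ which contains $L$. Replacing $L$ by $L'$ does not change the left-hand side, so equality forces $L=L'$. If $K\neq L$, then $F$, which is a concave function of $w$, is affine in $w$ between $\gamma(K)$ and $\gamma(L)$. This means that $\varphi_*=\varphi_1$ there, and both measures are at least $a_*$.

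Conversely, by (\ref{defF}), the listed pairs do give equality. $\square$

\section{Some corollaries of Theorem \ref{thmA}}

\textbf{Proof of Corollary \ref{corMink}.} Let $a_0=1-e^{-1/2}$ be the measure of the unit disc. By (\ref{phi}), $\varphi_*(a_0)=0$ and $\varphi_*>0$ on $(a_0,1)$. By log-concavity $M\geq a_0$ on $[0,1]$, so (\ref{local}) shows that $M$ is concave. By (\ref{dM}),
$$M'(0)=\int(h_L-h_K)\,dS_{\gamma,K},\qquad M'(1)=\int(h_L-h_K)\,dS_{\gamma,L}.$$
If $S_{\gamma,K}=S_{\gamma,L}$, then $M$ is affine, and (\ref{local}) forces it to be constant. As in Case 2 above, $K=L$.

For sharpness, note that the measure $1-e^{-s^2/2}$ of the disc of radius $s$ is strictly convex for $s<1$. Also, there are radii $s_1<1<s_2$, arbitrarily close to $1$, with $s_1e^{-s_1^2/2}=s_2e^{-s_2^2/2}$. These two discs have the same Gaussian surface area measure. $\square$

\medskip

\textbf{Proof of Corollary \ref{corUnc}.} We follow the symmetrization scheme of \cite{Ehr}. Let $\mathcal U$ be the class of unconditional convex bodies in $R(a_*)B_2^n$. For $K\in\mathcal U$ and $i<j$, define $S_{ij}K$ by replacing each non-empty section of $K$ parallel to $span(e_i,e_j)$ with the centered disc of the same two-dimensional Gaussian measure. These sections are symmetric and have measure at most $a_*$. By Theorem \ref{thmA},
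$$S_{ij}\big(\lambda K+(1-\lambda)L\big)\supset\lambda S_{ij}K+(1-\lambda)S_{ij}L.$$
Taking $K=L$, we see that $S_{ij}K$ is convex, and so $S_{ij}$ maps $\mathcal U$ into itself. It preserves $\gamma(K)$, and it strictly decreases $\int_K|x|^2d\gamma$ unless $S_{ij}K=K$.

Consider all $K',L'\in\mathcal U$ with $\gamma(K')=\gamma(K)$, $\gamma(L')=\gamma(L)$ and
$$\gamma(\lambda K'+(1-\lambda)L')\leq\gamma(\lambda K+(1-\lambda)L).$$
By the Blaschke selection theorem, some such $K',L'$ minimize $\int_{K'}|x|^2d\gamma+\int_{L'}|x|^2d\gamma$. They are fixed by every $S_{ij}$, and hence are balls. For balls $K'$ and $L'$, the last display is (\ref{main}) with $F=R_n$. $\square$

\begin{remark}
The function in Conjecture \ref{conj} is a concave increasing function of $R_n$, so Corollary \ref{corUnc} gives the conjectured inequality in the class $\mathcal U$. For general symmetric convex sets in dimension $n\geq3$ our argument does not apply, since the reduction to (\ref{osc}) relies on $A$ being a scalar.
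\end{remark}

\begin{thebibliography}{99}

\bibitem{And} B. Andrews, \emph{Classification of limiting shapes for isotropic curve flows}, J. Amer. Math. Soc. 16 (2003), 443--459.

\bibitem{AU} S. Armeniakos, J. Ulivelli, \emph{A new infinitesimal form of the Pr\'ekopa--Leindler inequality with multiplicative structure and applications}, arXiv:2602.10812.

\bibitem{BCJ} M. Barchiesi, F. Cagnetti, V. Julin, \emph{Double-arc rearrangement and the symmetric isoperimetric problem in Gauss space}, arXiv:2610.15133.

\bibitem{Bor} C. Borell, \emph{The Ehrhard inequality}, C. R. Math. Acad. Sci. Paris 337 (2003), 663--666.

\bibitem{BLYZ} K. J. B\"or\"oczky, E. Lutwak, D. Yang, G. Zhang, \emph{The log-Brunn--Minkowski inequality}, Adv. Math. 231 (2012), 1974--1997.

\bibitem{CHLZ} S. Chen, S. Hu, W. Liu, Y. Zhao, \emph{On the planar Gaussian-Minkowski problem}, arXiv:2303.17389.

\bibitem{CW} K.-S. Chou, X.-J. Wang, \emph{The $L_p$-Minkowski problem and the Minkowski problem in centroaffine geometry}, Adv. Math. 205 (2006), 33--83.

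\bibitem{Col} A. Colesanti, \emph{From the Brunn--Minkowski inequality to a class of Poincar\'e-type inequalities}, Commun. Contemp. Math. 10 (2008), 765--772.

\bibitem{Ehr} A. Ehrhard, \emph{Sym\'etrisation dans l'espace de Gauss}, Math. Scand. 53 (1983), 281--301.

\bibitem{EM} A. Eskenazis, G. Moschidis, \emph{The dimensional Brunn--Minkowski inequality in Gauss space}, J. Funct. Anal. 280 (2021), 108914.

\bibitem{Hei} S. Heilman, \emph{Symmetric convex sets with minimal Gaussian surface area}, Amer. J. Math. 143 (2021), 53--94.

\bibitem{HXZ} Y. Huang, D. Xi, Y. Zhao, \emph{The Minkowski problem in Gaussian probability space}, Adv. Math. 385 (2021), 107769.

\bibitem{KM1} A. V. Kolesnikov, E. Milman, \emph{Poincar\'e and Brunn--Minkowski inequalities on the boundary of weighted Riemannian manifolds}, Amer. J. Math. 140 (2018), 1147--1185.

\bibitem{KM2} A. V. Kolesnikov, E. Milman, \emph{Sharp Poincar\'e-type inequality for the Gaussian measure on the boundary of convex sets}, arXiv:1601.02925.

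\bibitem{LO} R. Lata\l{}a, K. Oleszkiewicz, \emph{Gaussian measures of dilatations of convex symmetric sets}, Ann. Probab. 27 (1999), 1922--1938.

\bibitem{Liv} G. V. Livshyts, \emph{On a conjectural symmetric version of Ehrhard's inequality}, Trans. Amer. Math. Soc. 377 (2024); arXiv:2103.11433.

\bibitem{Mil} E. Milman, \emph{The symmetric Gaussian isoperimetric problem in the plane}, arXiv:2611.12456.

\bibitem{OAI} OpenAI, \emph{The logarithmic Brunn--Minkowski conjecture}, preprint (2026), github.com/openai/math.

\bibitem{Sch} R. Schneider, \emph{Convex bodies: the Brunn--Minkowski theory}, second edition, Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
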